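# Residual Service in Tandems With a Shared Window Is Undecidable for Min-Plus Service Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative service curves allow Network Calculus to compute per-flow bounds at servers that only offer an aggregate min-plus service curve. We ask whether such an analysis can be complete, that is, find a residual service guarantee whenever one exists. We consider a fluid tandem under blind multiplexing with token-bucket cross traffic. The flow of interest shares one flow-control window with a second flow, which crosses at least two servers and may leave the tandem earlier. Every server has spare capacity above the rate of this second flow. We prove that it is undecidable whether the flow of interest is guaranteed a positive rate, even if every server offers a constant-rate or a pure-delay min-plus service curve. In our instances the second flow leaves after twelve servers. The flow of interest then either has a negative service curve of positive rate, or can be starved forever whatever it sends. In contrast, if all servers offer strict rate-latency service curves, a linear program of polynomial size decides the same question. When the two flows have the same path, this program also gives the exact guaranteed rate.

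## I. Introduction

Network Calculus (NC) derives per-flow guarantees by concatenating servers and subtracting the service used by other flows [4]. Strict service curves support the subtraction, min-plus service curves support the concatenation, and no class in between is stable under both [5].

Hamscher, Constantin and Schmitt [1] proposed a way around this obstacle. They allow residual service curves to be negative, and they recover finite delay bounds from a minimal arrival curve. They apply the idea to two patterns: a tandem of delay and rate elements with cross traffic, and a finite buffer shared by two flows. It was extended to more complex feedback structures in [2]. Bouillard [3] then gave conventional analyses of the two patterns, exhibited stability problems in the analysis of [2], and corrected it in simpler cases.

This leaves a basic question open: *given aggregate min-plus service curves, can we determine whether a flow has a useful residual service curve?* We show that we cannot, by negative service curves or by any other method. It suffices to combine the two patterns of [1] and to let one of the two flows that share the buffer leave early.

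The exact results we know of concern simpler systems. Window flow control without cross traffic is described by a sub-additive closure [6], [7]. For strict servers without feedback, worst-case delays under blind multiplexing can be found by optimization [8]. This takes polynomial time in tandems and is NP-hard in general feed-forward networks [9]. Undecidability is known for the stability of multiclass queueing networks under a prescribed priority policy [10]. There, the policy performs the computation, whereas blind multiplexing prescribes no policy at all.

Our key idea is to make the adversary perform the computation. A min-plus delay element can hold data forever, as long as enough other traffic keeps passing through it. We choose the window so that it stays full only if every element holds as much as it can. This forces exact linear equations on the cross traffic. Meanwhile, the second flow circulates through constant-rate servers, where it produces a clock and one free bit per round.

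Our contributions are as follows.

- We show in Sect. III that a flow without a guaranteed rate can be stalled for arbitrarily long times, starting from bounded backlogs.
- For strict rate-latency servers, we decide in Sect. IV whether the guaranteed rate is positive by one linear program. If both flows in the window have the same path, we obtain a service curve with the optimal rate.
- For min-plus servers, we prove in Sect. V that the question is undecidable when the second flow may leave early. This is the main result.

Sect. VI discusses consequences for applications.

## II. Background

### A. Some Mathematical Background

We write $[a]^+=\max\{a,0\}$ and $F[s,t)=F(t)-F(s)$. A non-decreasing, left-continuous function is lower semi-continuous. All minima over compact intervals below are attained for this reason.

An *affine system* consists of closed squares $U_1,\dots,U_\mu\subset\mathbb R^2$ with rational corners and rational affine maps $\varphi_1,\dots,\varphi_\mu$ of the plane. It is *immortal* if there are points $u_0,u_1,\dots$ such that, for every $l$, some $i$ satisfies $u_l\in U_i$ and $u_{l+1}=\varphi_i(u_l)$. Kari derived the following result from Hooper's theorem on Turing machines.

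**Theorem 1** (Immortality [11], [12]). *It is undecidable whether an affine system is immortal.*

### B. Network Calculus Background

Data is fluid. Cumulative processes are non-decreasing, left-continuous and zero at time $0$. A process $A$ has the token-bucket arrival curve $\gamma_{r,b}$ if $A[s,t)\le b+r(t-s)$ for all $s\le t$.

The rate-latency curve is $\beta_{R,T}(t)=R[t-T]^+$. For $T=0$ we call it a *constant-rate* curve. For $T>0$ we also allow $R=\infty$. This gives the *pure-delay* curve $\delta_T$, which is $0$ on $[0,T]$ and $+\infty$ afterwards.

**Definition 2** (Service Curves). Let a server have aggregate arrivals $A$ and departures $D$. It offers the *min-plus* service curve $\beta$ if, for all $t$,
$$D(t)\ge A\otimes\beta(t)=\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}.$$
It offers the *strict* service curve $\beta$ if $D[s,t)\ge\beta(t-s)$ whenever $A>D$ on $(s,t]$.

These are lower bounds on the aggregate only. A server may serve arbitrarily fast and may choose freely among its flows (blind multiplexing). In particular, a min-plus curve $\delta_T$ does not bound the delay of each bit; see [3].

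**Definition 3** (Shared-Window Tandem). Servers $1,\dots,n$ offer curves $\beta_j=\beta_{R_j,T_j}$. Each flow $g$ crosses consecutive servers. Its arrivals at server $j$ are $F_g^{j-1}$, and its departures are $F_g^j\le F_g^{j-1}$. There are three kinds of flows.

- Each *cross flow* $g$ enters its first server directly, with arrivals $A_g$ constrained by $\gamma_{r_g,b_g}$. The total cross rate at server $j$ is $\rho_j$.
- The *flow of interest* (foi) $f$ crosses servers $1,\dots,n$. Its arrivals $A_f$ are arbitrary.
- The *companion* $p$ crosses servers $1,\dots,m$, where $2\le m\le n$. Its arrivals $A_p$ are constrained by $\gamma_{\theta,b_p}$.

The flows $f$ and $p$ wait at a throttle with window $W>0$. Their admitted traffic satisfies $F_f^0\le A_f$, $F_p^0\le A_p$ and
$$E:=F_f^0+F_p^0=\min\{A_f+A_p,\ F_f^n+F_p^m+W\}.\tag{1}$$
All finite parameters are rational, and we assume
$$\rho_j+\theta<R_j\qquad\text{for all } j=1,\dots,n.\tag{2}$$
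A *trajectory* is a family of processes that satisfies all of these constraints.

By Eq. (1), the tandem holds at most $W$ units of $f$ and $p$ together. The window is *full* if it holds exactly $W$. This is the case whenever the throttle is non-empty.

**Definition 4** (Guaranteed Rate). The *guaranteed rate* $r^*$ is the supremum of all $r\ge0$ for which there is a $b$ such that $\xi(t)=rt-b$ satisfies $F_f^n\ge A_f\otimes\xi$ in every trajectory.

Such a $\xi$ is a negative service curve in the sense of [1]. If $r^*>0$, the delay bound of [1] is finite for every foi that has a token bucket of rate below $r^*$ and a rate-latency minimal arrival curve of positive rate.

## III. Rounds and Stalls

### A. Rounds

As in [9], we follow a trajectory backwards through the servers. At a min-plus server, the *anchor* of a time $t$ is the latest $s$ that attains $A\otimes\beta(t)$. At a strict server, it is the last time $s\le t$ at which the server is empty. In both cases, $D(t)-A(s)\ge\beta(t-s)$.

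Strict servers and constant-rate min-plus servers have a further property:

**(A)** *If $s$ is the anchor of $t$, then $s$ is the anchor of every $u\in[s,t]$, and the server is empty at $s$.*

This is clear for strict servers. For a constant rate $R$, the anchor is the latest minimizer of $A(u)-Ru$ on $[0,t]$. It is therefore also the latest minimizer on $[0,u]$ for $u\in[s,t]$. Taking $u=s$ gives $D(s)\ge A(s)$.

The *chain* from server $j$ and time $t$ is the sequence $t_0\le\dots\le t_j=t$, where $t_{i-1}$ is the anchor of $t_i$ at server $i$. Its *phase* $i$ is $[t_{i-1},t_i)$, of length $\tau_i$. For a flow $g$ at server $i$, let $x_{g,i}=F_g^i(t_i)-F_g^{i-1}(t_{i-1})$. Then
$$\sum_{g\text{ at }i}x_{g,i}\ge\beta_i(\tau_i).\tag{3}$$
If $g$ starts at server $a$ and crosses server $k\le j$, then
$$\sum_{i=a}^k x_{g,i}=F_g^k(t_k)-F_g^{a-1}(t_{a-1})\le F_g^{a-1}[t_{a-1},t_k).\tag{4}$$
Moreover, $x_{g,i}\ge0$ if server $i$ has property (A).

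A *round* is a chain from server $m$. Let $x_i=x_{f,i}+x_{p,i}$, and let $Q(t)$ be the amount of $f$ and $p$ in servers $1,\dots,m$. By Eq. (4), the traffic admitted in a round is
$$E[t_0,t_m)=Q(t_m)+\sum_{i=1}^m x_i.\tag{5}$$

### B. Stalls

From now on, the constants in $O(\cdot)$ depend only on the tandem.

**Lemma 5** (Stalls). *Let $r^*=0$. Then there are trajectories and intervals $J=[v,v+L]$, with $L$ arbitrarily large, such that:*

*(a) the window is full on $J$, and $E[v,v+L)\le\theta L+1$;*

*(b) $F_f^j[s,v+L)\le(v+L-s)/L^2$ for all $0\le j\le n$ and $s\le v+L$;*

*(c) every server has backlog $O(1)$ at time $v$, and every chain from time $v$ satisfies $v-t_0=O(1)$ and $E[t_0,v)=O(1)$.*

*Proof.* By Eq. (2), we can fix $\kappa>\theta$ with $\rho_j+\kappa<R_j$ for all $j$. Let $\ell\ge1$ be so large that $\eta=1/\ell\le(\kappa-\theta)/2$. Set $K=(\theta+\eta)\ell^2\ge1$, $r=\eta/(K(n+1))$ and
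$$M(t)=F_p^0(t)+K\sum_{j=0}^nF_f^j(t)-(\theta+\eta)t.$$

Since $r^*=0$, for every $b$ there are a trajectory and a time $t$ with $F_f^n(t)<A_f(s)+r(t-s)-b$ for all $s\le t$. If the throttle is empty at $s\le t$, then
$$F_f^j[s,t)<r(t-s)-b+2W,\qquad F_p^0[s,t)\le b_p+\theta(t-s).$$
Hence $M(t)-M(s)<b_p+K(n+1)(2W-b)$. We choose $b$ so that this is below $-(\theta+\eta)\ell$.

Let $t^*$ minimize $M$ on $[0,t]$. The function $M$ decreases at rate at most $\theta+\eta$. So every $s\le t^*$ at which the throttle is empty, including $s=0$, satisfies $t^*-s>\ell$. Thus the window is full on $[t^*-\ell,t^*]$. Minimality also gives, for all $s\le t^*$,
$$F_f^j[s,t^*)\le(t^*-s)/\ell^2,\qquad E[s,t^*)\le(\theta+\eta)(t^*-s).\tag{6}$$

Let $c=(\kappa-\theta)/(2\kappa)$, let $v$ minimize $E(u)-\kappa u$ on $[0,t^*-c\ell]$, and set $L=t^*-v\ge c\ell$. Then
$$\kappa(L-c\ell)\le E[v,t^*-c\ell)\le(\theta+\eta)L,$$
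which implies $L\le\ell$. Now (a) and (b) follow from Eq. (6).

The choice of $v$ also gives $E[s,v)\le\kappa(v-s)$ for all $s\le v$. We sum Eq. (3) along the chain from server $j$ and time $v$, and apply Eq. (4). With $b_\Sigma$ the sum of all cross bursts, we obtain
$$(\text{backlog of server } j\text{ at }v)+\sum_{i\le j}\bigl(\beta_i(\tau_i)-(\rho_i+\kappa)\tau_i\bigr)\le b_\Sigma.\tag{7}$$
Each summand is bounded below and tends to infinity with $\tau_i$. This proves (c). ∎

We will cover a stall by rounds. Assume that servers $1,\dots,m$ have property (A) and that $\inf_JQ>0$. Starting at $v+L$, we concatenate rounds backwards until one starts at or before $v$. By Eq. (5), finitely many rounds suffice. By (A), the earliest round starts where some chain from time $v$ starts.

Let $N$ be the number of rounds, $\Lambda$ their total length, and $X$ the sum of all their $x_i$. Lemma 5 and Eq. (5) give
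$$\Lambda=L+O(1),\qquad N\inf_JQ+X\le\theta\Lambda+O(1).\tag{8}$$

## IV. Exact Analysis for Strict Service Curves

For strict servers, it is enough to know the average round. Consider non-negative variables $\nu$, $\tau_j$, $x_j$ and $x_{g,j}$, where $j\le m$ and $g$ is a cross flow at server $j$. The variable $\nu$ stands for the number of rounds per unit of time. Let $I_g$ be the part of the path of $g$ within $1,\dots,m$. We define $\Theta$ as the minimum of $\nu W+\sum_jx_j$ subject to $\sum_j\tau_j=1$ and
$$x_j+\sum_gx_{g,j}\ge R_j(\tau_j-\nu T_j)\qquad(j\le m),\tag{9}$$
$$\sum_{i\in I_g,\,i\le j}x_{g,i}\le\nu b_g+r_g\sum_{i\in I_g,\,i\le j}\tau_i\qquad(j\in I_g),\tag{10}$$
$$\sum_{i\in I_g}x_{g,i}\le r_g.\tag{11}$$
For $R_j=\infty$, Eq. (9) means $\tau_j\le\nu T_j$. Constraints (9) and (10) are the open-loop constraints familiar from [8], [9]. Constraint (11) says that a burst can only be used again after its bucket has refilled.

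**Theorem 6** (Strict Tandems). *Let all servers of a shared-window tandem be strict. Then $r^*>0$ if and only if $\Theta>\theta$, which can be decided in polynomial time. If $m=n$, then $r^*=[\Theta-\theta]^+$, and the foi has the service curve*
$$\xi(t)=(\Theta-\theta)t-W-b_p-b_\Sigma.$$

*Proof.* We start with the lower bounds. Take $N$ consecutive rounds of total length $\Lambda>0$. Sum their variables, divide by $\Lambda$, and set $\nu=N/\Lambda$. By Eqs. (3) and (4), constraints (9) and (10) hold, and (11) fails by at most $b_g/\Lambda$. Moving this excess from the $x_{g,j}$ to the $x_j$ yields a feasible point. Hence
$$NW+X\ge\Theta\Lambda-b_\Sigma.\tag{12}$$

Let $m=n$. From any time $t$, we go back by rounds until we reach a time $s$ at which the throttle is empty. Each of these rounds ends with $Q=W$, so there are finitely many. Eqs. (5) and (12) give $E[s,t)\ge\Theta(t-s)-b_\Sigma$. The companion accounts for at most $b_p+\theta(t-s)$ of this, and $F_f^n\ge F_f^0-W$. So $F_f^n(t)\ge A_f(s)+\xi(t-s)$.

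For general $m$, assume $r^*=0$ and take a stall. The chain from server $n$ and time $v$ has $x_{f,i}\ge0$, so $F_f^n(v)\ge F_f^0(t_0)$. By Lemma 5, the tandem holds only $O(1/L)$ of the foi during $J$. Thus $Q\ge W-O(1/L)$ on $J$, and Eqs. (8) and (12) give
$$\bigl(1-O(1/L)\bigr)(\Theta\Lambda-b_\Sigma)\le\theta\Lambda+O(1).$$
Letting $L\to\infty$ shows that $\Theta\le\theta$.

It remains to prove $r^*\le[\Theta-\theta]^+$. There are feasible points with $\nu>0$ and all $\tau_j>0$. By convexity, there are such points with value arbitrarily close to $\Theta$. Take one, and decrease its $x$-variables until the left side of Eq. (9) equals $\nu\beta_j(\tau_j/\nu)$. Call the resulting value $\Theta'$. After dividing all variables by $\nu$, we repeat the following round of length $1/\nu$.

In phase $j$, of length $\tau_j$, server $j$ holds $W$ units of admitted data, and all other servers are empty. Server $j$ idles for up to $T_j$. It then serves the amounts $x_j$ and $x_{g,j}$ at constant rates until the phase ends. Served data leaves the tandem at once, and the throttle refills the window at once. At the end of the phase, the whole backlog moves to server $j+1$. After phase $m$ it leaves, and $W$ new units are admitted. Since $m\ge2$, each server empties between its phases, so its strict service curve holds.

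Let $X_g=\sum_jx_{g,j}$. Within time $u>0$ from the start of its first phase, flow $g$ sends $\min\{b_g+r_gu,X_g\}$. This function is concave. The amount of $g$ served is convex within each phase, and by Eq. (10) it is at most the amount sent at the end of each phase. So the data to be served is always present. By Eq. (11), $X_g\le r_g/\nu$, so the bucket refills in time for the next round.

The admitted traffic satisfies $|E(t)-\Theta't|\le C$ for some $C$. We assign the first $C$ admitted units to the foi. Of all later units, we assign the fraction $\min\{1,\theta/\Theta'\}$ to the companion and the rest to the foi. For any $r\ge0$, this is a trajectory with $A_p(t)=\theta t$ and $A_f(t)=E(t)+rt$. The foi departs at the long-run rate $[\Theta'-\theta]^+$. A service curve $rt-b$ therefore requires $r\le[\Theta'-\theta]^+$. ∎

## V. Undecidability for Min-Plus Service Curves

We translate an affine system first into a sequence problem, then into a circuit, and finally into a tandem.

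### A. Sequences With One Binary Coordinate

Given integer matrices $G,H$ and an integer vector $h$, a *solution* is a sequence $y_0,y_1,\dots\in\mathbb R^d$ with first coordinates $z_0,z_1,\dots$ such that
$$Gy_l+Hy_{l+1}\le h,\qquad z_l\in\{-1,1\}\qquad(l\ge0).\tag{13}$$
An *interval sum* of a sequence is a sum of consecutive terms. A solution is *$B$-balanced* if all coordinates lie in $[-1,1]$ and all their interval sums lie in $[-B,B]$.

**Lemma 7** (Normal Form). *From an affine system one can compute $G,H,h,B$ with the following properties. If Eq. (13) has a solution, the system is immortal. If the system is immortal, Eq. (13) has a $B$-balanced solution.*

*Proof.* Rescale so that all squares lie in $[-1,1]^2$. Encode $i\in\{1,\dots,\mu\}$ by the word of $i$ letters $+1$ followed by $i$ letters $-1$. In a two-sided concatenation of such words, consider the block $\omega$ of $4\mu+1$ letters centered at some letter. It determines the word $i$ that contains this letter, and the letter's offset $k\in\{0,\dots,2i-1\}$.

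A vector $y$ consists of a block $\omega$, with its center listed first, and a point $u\in\mathbb R^2$. We call a pair $((\omega,u),(\omega',u'))$ *legal* if

- $\omega$ and $\omega'$ are consecutive blocks of some concatenation;
- $(-1)^ku\in U_i$, where $i$ and $k$ are determined by $\omega$;
- $u'=-u$ if $k<2i-1$, and $u'=\varphi_i(-u)$ if $k=2i-1$.

For fixed $(\omega,\omega')$, the legal pairs form a rational polytope. Let $Gy+Hy'\le h$ describe the convex hull of these finitely many polytopes. The vertices of a cube are extreme points, so a point of the hull whose block entries are all $\pm1$ is legal.

The equations saying that $\omega'$ is a shift of $\omega$ hold on the whole hull. In a solution, every block entry of $y_l$ with $l\ge2\mu$ thus equals some $z_{l'}$. All later pairs are therefore legal, and their points at offset $0$ show that the system is immortal.

Conversely, an infinite orbit gives a sequence of legal pairs, if we pad its code to the left with arbitrary words. Both the letters and the points $u$ sum to zero over each word of the orbit. Hence this solution is $B$-balanced for $B=\mu+2$. ∎

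### B. Circuits

We now divide time into slots $k=1,2,\dots$. Slot $12l+a$ has *position* $a$, taken modulo $12$. Let $e_a$ be the indicator sequence of position $a$.

**Definition 8** (Circuit). A *circuit* is a finite directed multigraph with a root and with four types of arcs, whose parameters are rational. A *run* assigns a real sequence $x$ to each arc. In every slot, inflow equals outflow at every node. In addition:

- A *clock arc* $(a,\gamma)$, with $1\le a\le10$ and $\gamma>0$, leaves the root and carries $\gamma(e_a-\frac1{12})$.
- The two *data arcs* leave the root and carry $Y-\frac16$ and $Y'-\frac16$, where $Y(12l+12)\,Y'(12l+11)=0$ for all $l$.
- On a *bucket arc* $(r,b)$, with $r>0$ and $b\ge0$, we have $x\ge-r$, and all interval sums are at most $b$.
- On a *periodic arc* with period $P\in\{4,6\}$, any $P$ consecutive values sum to zero.

A run is *$(B,K)$-standard* if two conditions hold. First, all interval sums on all arcs lie in $[-K,K]$. Second, there is a sequence $z_l\in\{-1,1\}$ with interval sums in $[-B,B]$ such that $Y=1+z_l$ and $Y'=1-z_l$ in slots $12l+11$ and $12l+12$, and $Y=Y'=0$ in all other slots.

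Conservation alone cannot copy a value. We copy by coupling different slots, much as Itai [13] couples two commodities to simulate linear programs.

**Lemma 9** (Circuits Simulate Sequences). *From $G,H,h,B$ one can compute a circuit and a number $K$ with the following properties. If the circuit has a run, Eq. (13) has a solution. If Eq. (13) has a $B$-balanced solution, the circuit has a $(B,K)$-standard run.*

*Proof.* Along with the circuit, we describe the *intended* run for a balanced solution. In it, each arc carries a fixed linear combination of two kinds of sequences: periodic sequences of mean zero, and coordinates of the solution placed at fixed positions. Its interval sums thus have a computable bound $K$. A parameter is *large* if it does not restrict the intended run. We can ignore conservation at the root, since it follows from conservation elsewhere.

*Step 1: Supplies.* We say that a 12-periodic rational sequence $c$ *can be supplied* if some subcircuit, attached only to the root and to a given node, delivers exactly $c$ minus its mean to that node. This property is preserved by sums, by positive rational multiples, and by adding constants. Clock arcs supply $e_1,\dots,e_{10}$.

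For $P\in\{4,6\}$ and $1\le a\le P$, let $e_{a,P}$ be the indicator of the slots congruent to $a$ modulo $P$. Let a new node receive a clock arc $(a,1)$ and a bucket arc from the root with $r=\frac1P-\frac1{12}$ and large $b$. Its only outgoing arc is periodic with period $P$ and carries $x$, say. Then $x+\frac1P\ge e_a$. Also, $x+\frac1P$ is $P$-periodic with sum $1$ per period. This forces $x+\frac1P=e_{a,P}$, so $e_{a,P}$ can be supplied.

The sequences $e_{a,4}$ sum to $1$, so $-e_{a,4}$ can be supplied as well. So can
$$e_{11}=e_{5,6}-e_{1,4}+e_1+e_9,\qquad e_{12}=e_{6,6}-e_{2,4}+e_2+e_{10}.$$
Hence every 12-periodic rational sequence can be supplied.

*Step 2: Tests.* Let $c$ be such a sequence with mean $r>0$. Take a bucket arc $(r,b)$, supply $c-r$ to its tail, and supply $r-c$ to its head. From the outside, this acts as an arc whose value $x$ must pass the *test* $(c,b)$:
$$x\ge-c,\qquad\text{and all interval sums of }x+c-r\text{ are at most }b.$$
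By placing tests in series, in either direction, we can impose several of them on both $x$ and $-x$.

*Step 3: Wires and relays.* Both of these will carry intended values in $[-1,1]$. An *$a$-wire* imposes the test $(e_a,\text{large})$ on $\pm x$. It thus vanishes outside position $a$.

For $(a,a')\in\{(2,11),(2,12),(12,14)\}$, an *$(a,a')$-relay* imposes two tests on $\pm x$. The first is $(e_a+e_{a'},\text{large})$. For the second, let $\lambda=a'-a+1\le11$, let $c=12$ on positions $a,\dots,a'$ and $c=0$ elsewhere, and let $b=\lambda(12-\lambda)$. Here $r=\lambda$. These tests force $x$ to vanish outside positions $a$ and $a'$, and to satisfy
$$x(12l+a)+x(12l+a')=0.$$
Conversely, every such $x$ with $|x|\le1$ passes them. Indeed, $\pm x+c-r$ is non-negative on each span $a,\dots,a'$, with sum at most $b$. It is negative elsewhere, with sum $-b$ between two spans.

*Step 4: Linear combinations.* We want to deliver $\pm y^i_l$ in slot $12l+11$, $\pm y^i_l$ in slot $12l+12$, or $\pm y^i_{l+1}$ in slot $12l+12$ to a given node. For each such delivery we use a new relay, of type $(2,11)$, $(2,12)$ or $(12,14)$, respectively. We connect one of its ends to the root and the other to the given node, by wires for the position of the delivery. We then join all relays for coordinate $i$ into one directed cycle by $2$-wires.

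In slot $12l+2$, all arcs of this cycle carry the same value, which we call $y_l^i$. In a delivery slot, the $2$-wires vanish and the relay carries $-y_l^i$ or $-y_{l+1}^i$. This value must pass through the two attached wires. We select its sign by choosing which end is connected to the root. By repetition, we can deliver any integer combination of the coordinates.

*Step 5: Constraints.* For each row $i$ of Eq. (13), a new node receives $-(Gy_l+Hy_{l+1})_i$ in slot $12l+12$. It is drained to the root through a test with $c(12)=h_i$, whose other parameters are large enough to be inactive and to make the mean of $c$ positive. This enforces the row.

The first data arc ends at a new node, which also receives $-z_l$ in slot $12l+12$. This node is drained through two such tests that fix the value $\frac56$ at position $12$. Hence $Y(12l+12)=1+z_l$. In the same way, we enforce $Y'(12l+11)=1-z_l$. The condition on the data arcs now reads $z_l=\pm1$.

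Thus every run yields a solution, and the intended run of a balanced solution is standard. ∎

### C. The Tandem

We first order the nodes of the circuit, with the root first. A *free* arc is a bucket arc with large parameters. We make two replacements, appending all new nodes to the order.

- Each original bucket arc $u\to v$ is redirected to a new node $o$, and we add a free arc $v\to o$.
- Each periodic arc $u\to v$ is replaced by a periodic arc $o'\to o$ between consecutive new nodes $o<o'$, and free arcs $u\to o'$ and $v\to o$.

Lemma 9 remains valid. Every periodic arc now goes from a node to its predecessor, and all other arcs go forward. We number the nodes $0,\dots,n-12$ and place node $i$ directly behind server $12+i$.

*Delay servers.* Server $12+i$ offers $\delta_P$ if a periodic arc with period $P$ leaves node $i$. Otherwise it offers $\delta_1$. A bucket arc $(r,b)$ becomes a cross flow with arrival curve $\gamma_{r,b}$ over the servers between its ends.

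*Rate servers.* A clock arc $(a,\gamma)$ becomes a cross flow of *amplitude* $\gamma$ that runs from server $a$ to the head of the arc. The two data arcs become flows of amplitude $2$ from servers $11$ and $12$, respectively, to their heads. Let $\Gamma\ge4$ be the sum of all these amplitudes. Server $j\le12$ offers the constant rate $R_j=12^j\Gamma$.

The cross flows that start at a server $j\le12$ form *class* $j$. We add one single-hop flow to each class, so that the amplitudes $\gamma_g$ in class $j$ sum to $R_j$. A flow of class $j$ has
$$r_g=\frac{\gamma_g}{12},\qquad b_g=\begin{cases}\frac{11}{12}\gamma_g,&j\le10,\\ (B+3)\gamma_g,&j=11,12.\end{cases}$$

*Window.* We set
$$m=12,\qquad\theta=\frac1{12},\qquad b_p=1,\qquad W=1+\sum_{j>12}\rho_jT_j.$$
Eq. (2) holds, because $\rho_j+\theta\le(R_j+\Gamma+1)/12$ for $j\le12$.

Conservation at all nodes is equivalent to zero net flow across each delay server. The only possible backward arc across a delay server is its periodic arc. So sequences that satisfy the conditions of the non-periodic arcs extend to a run if and only if:

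**(C)** *For each $j>12$, the sequences of the cross flows at server $j$ have total zero over any $T_j$ consecutive slots.*

**Lemma 10** (Runs Starve the foi). *If the circuit has a $(B,K)$-standard run, then for every $A_f$ there is a trajectory with $F_f^n=0$.*

*Proof.* Identify slot $k$ with $[k-1,k)$. In round $l$, set $t_j=12l+j$ for $j\ne11$, and $t_{11}=12l+11+z_l$. A flow of class $j$ sends at rate $\gamma_g$ during $[t_{j-1},t_j)$. The flow of a bucket arc sends at rate $r+x(k)$ in slot $k$. All these flows respect their token buckets. For classes $11$ and $12$, this uses the bound $B$ on the interval sums of $z$. All cross traffic is served instantly.

The companion sends one unit at each time $12l$, and it is admitted at once. This unit stays in server $j$ during $(t_{j-1},t_j]$. For $t$ in this interval, the aggregate processes of server $j$ satisfy
$$D(t)=A(t)-1\ge A(t_{j-1})+R_j(t-t_{j-1}).$$
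At all other times, the server is empty.

By (C), the rate of cross traffic at a delay server $j$ is $T_j$-periodic with mean $\rho_j$. So $\rho_jT_j$ units arrive in every interval of length $T_j$. The curve $\delta_{T_j}$ only requires the backlog to be at most the arrivals of the last $T_j$ time units. Hence the server may keep $\rho_jT_j$ units of the foi forever.

We let the arriving foi fill the delay servers up to these amounts, starting with server $n$. Once $W-1$ units have been admitted, the window is full for good, and the rest of the foi waits at the throttle. ∎

### D. Stalls Are Runs

The converse is the main step, because a general trajectory need not respect slots or rounds of equal length. We show that the window leaves the adversary no other choice.

**Lemma 11** (Rigidity). *If the tandem above has $r^*=0$, then the circuit has a run.*

*Proof.* We take stalls $J=[v,v+L]$ from Lemma 5 and let $L\to\infty$.

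*Step 1: The delay servers hold at most $W-1+O(1/L)$ of the foi.* For $j>12$, let $q_j$ be the backlog of the foi at server $j$ at time $v$. By Lemma 5(b), at most $1/L$ of the foi enters or leaves a server during $J$. With $w=W-\sum_{j>12}q_j$, we thus have $Q=w+O(1/L)$ on $J$.

For $t\in[v+6,v+L]$, let $S_j(t)$ be the cross traffic that enters server $j$ during $[t-T_j,t)$. By the service curve, the cross traffic backlog of this server at time $t$ is at most
$$\sigma_j(t):=S_j(t)-q_j+2/L.$$
In particular, $\sigma_j\ge0$. By Lemma 5(c), at most $\rho_jL+O(1)$ units of cross traffic enter server $j$ during $J$. Hence
$$0\le\int_{v+6}^{v+L}\sigma_j(t)\,dt\le(\rho_jT_j-q_j)L+O(1).\tag{14}$$
Since $\sum_{j>12}(\rho_jT_j-q_j)=w-1$, we get $w\ge1-O(1/L)$. So we can cover $J$ by rounds. Eq. (8) gives $N=O(L)$, and then
$$Nw+X\le\frac{\Lambda}{12}+O(1),\qquad N+X\le\frac{\Lambda}{12}+O(1).\tag{15}$$

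*Step 2: Almost no traffic is wasted.* Fix a round and a flow $g$ of class $j=j(g)$. Let $u_g=x_{g,j}$, and call $d_g=A_g[t_0,t_{12})-u_g\ge0$ the *waste* of $g$. It is an upper bound on each of the following:

- the sum of the $x_{g,i}$ with $j<i\le12$;
- the arrivals of $g$ in this round outside phase $j$;
- the backlog of $g$ at server $j$ at time $t_j$.

By the token bucket,
$$\Delta_g:=r_g\Lambda+b_g-\sum_{\text{rounds}}u_g\ \ge\ \sum_{\text{rounds}}d_g\ \ge\ 0.$$
Let $\pi_j\ge0$ be the slack in Eq. (3) at server $j$. We divide Eq. (3) by $R_j$ and sum over $j\le12$ and over all rounds. Since $R_i\ge12R_j$ for $i>j$,
$$\Lambda+\sum_{\text{rounds},\,j}\frac{\pi_j}{R_j}\le\frac X{R_1}+\sum_g\frac{r_g\Lambda+b_g-\Delta_g+\Delta_g/12}{R_{j(g)}}.$$
By construction, $\sum_gr_g/R_{j(g)}=1$. Therefore
$$\sum_{\text{rounds},\,j}\frac{\pi_j}{R_j}+\frac{11}{12}\sum_g\frac{\Delta_g}{R_{j(g)}}\le\frac X{R_1}+O(1).\tag{16}$$

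In each round, let $u=\sum_{\text{class }1}u_g/R_1$. The token buckets give $u\le(11+\tau_1)/12$, and Eq. (3) gives $\tau_1\le u+x_1/R_1$. So $u\le1+x_1/(11R_1)$. With Eq. (15), we obtain
$$\sum_{\text{class }1}\frac{\Delta_g}{R_1}\ \ge\ \frac\Lambda{12}-N-\frac X{11R_1}\ \ge\ \frac X2-O(1).\tag{17}$$
As $R_1\ge12$, Eqs. (16) and (17) imply $X=O(1)$. Then all $\Delta_g$ and the total of all $\pi_j$ are $O(1)$, and $N=\Lambda/12+O(1)$. Eq. (15) now gives $w\le1+O(1/L)$. By Eq. (14), every delay server satisfies
$$q_j=\rho_jT_j+O(1/L),\qquad\int_{v+6}^{v+L}\sigma_j(t)\,dt=O(1).\tag{18}$$

*Step 3: The rounds form a clock.* Call a quantity defined for each round *negligible* if its absolute values sum to $O(1)$. By Step 2, $x_j$, $d_g$ and $\pi_j$ are negligible. Hence so is $R_j\tau_j-\sum_{\text{class }j}u_g$.

For a flow of class $j\le10$, we have $u_g\le\gamma_g(11+\tau_j)/12$. Summing over the class shows that $[\tau_j-1]^+$ is negligible. Then $[u_g-\gamma_g]^+$ is negligible too. Since $\sum_{\text{rounds}}u_g=\gamma_gN+O(1)$, it follows that $u_g-\gamma_g$ is negligible, and so is $\tau_j-1$.

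Let $\lambda$ be the length of a round, and mark the quantities of the next round by a tilde. The buckets of class $1$ give
$$u+\tilde u\le(11+\lambda+\tilde\tau_1)/12.$$
So $[12-\lambda]^+$ is negligible. The lengths sum to $12N+O(1)$, so $\lambda-12$ is negligible.

Discard the $O(1)$ rounds that start before $v+6$, and split the others into blocks of $\lfloor\sqrt N\rfloor$ consecutive rounds. In some block, all the negligible quantities above have total absolute value $o(1)$, and so do the integrals of the $\sigma_j$. We number the rounds of this block from $l=-2$, and shift time so that round $0$ starts at time $0$.

There is then a positive $\varepsilon=o(1)$ such that $|t_j-(12l+j)|\le\varepsilon$ for $j\ne11$ in every round $l$ of the block, and $\sum_j\int\sigma_j\le\varepsilon^2$ over the block. By averaging, we find $\zeta\in[\varepsilon,2\varepsilon]$ such that the *sampling times* $s_k=k-\zeta$ satisfy
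$$\sigma_i(s_k)\le\varepsilon\quad(i>12),\qquad t_j-3\varepsilon\le s_{12l+j}\le t_j\quad(j\ne11).\tag{19}$$
This holds from round $0$ to the last but one round of the block.

*Step 4: Class $j$ leaves the rate servers during phase $j$.* Let $A^i$ and $D^i$ be the aggregate processes of server $i\le12$, and let
$$Z_i(t)=\max_{s\le t}\{A^i[s,t)-R_i(t-s)\}.$$
The maximum is attained at the anchor of $t$, and $Z_i(t)$ bounds the backlog at time $t$. Using the anchor of $s$, we also get
$$D^i[s,t)\le Z_i(t)+R_i(t-s)\qquad(s\le t).\tag{20}$$

We claim that $Z_i(t_j)=o(1)$ for $1\le j<i\le12$ in every round $l\ge-1$. The proof is by induction on $i$. For $i=j+1$, the time $t_j$ is its own anchor by (A), so $Z_i(t_j)=0$.

Let $i>j+1$, and let $s$ be the anchor of $t_j$ at server $i$. By Eq. (20) and the induction hypothesis,
$$Z_i(t_j)\le(\text{arrivals of class }i\text{ in }[s,t_j))-(R_i-R_{i-1})(t_j-s)+o(1).$$
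Mark the previous round by primes. If $s>t_i'$, these arrivals are waste, so $Z_i(t_j)=o(1)$. Otherwise $s=t_{i-1}'$ by (A), and the arrivals are at most $R_i\tau_i'+o(1)$. In this case,
$$Z_i(t_j)\le R_{i-1}(t_j-t_{i-1}')-R_i(t_j-t_i')+o(1).$$
Here $t_j-t_{i-1}'\le t_j-t_j'=12+o(1)$, since $j\le10$. Moreover, $t_j-t_i'\ge\tau_1=1+o(1)$. As $R_i=12R_{i-1}$, the claim follows.

Consequently, a flow of class $j$ has only $o(1)$ data in servers $j,\dots,12$ at time $t_j$. It sends only $o(1)$ before its next phase begins. So only $o(1)$ of it leaves server $12$ between two of its phases. For $j\le10$, Eq. (20) also shows that only $o(1)$ leaves server $12$ during $[t_j-3\varepsilon,t_j)$.

*Step 5: Passing to the limit.* For the flow $g$ of an arc, let $x_g(k)+r_g$ be the amount that enters its first delay server during $[s_{k-1},s_k)$. By the token buckets and Step 4, this is bounded for each $k$. Along a diagonal subsequence, all $x_g(k)$ converge. We check that the limits extend to a run.

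The conditions on bucket arcs follow from $x_g(k)+r_g\ge0$ and from the token bucket.

A clock flow of class $j$ delivers $\gamma_g+o(1)$ in phase $j$. By Step 4 and Eq. (19), all but $o(1)$ of this falls into slot $12l+j$, and every slot at another position receives $o(1)$. So its limit is $\gamma_g(e_j-\frac1{12})$.

For the data arcs, we compare $t_{11}$ with $s_{12l+11}$. If $t_{11}\le s_{12l+11}$, slot $12l+12$ lies outside phase $11$, and $Y(12l+12)=o(1)$. Otherwise slot $12l+11$ lies outside phase $12$, and $Y'(12l+11)=o(1)$. The product of the two limits is therefore zero.

Finally, by Eq. (19), the delay servers hold only $o(1)$ cross traffic at the sampling times. So the sampled amounts of a flow agree up to $o(1)$ at all of its delay servers. By Eqs. (18) and (19), $S_j(s_k)=\rho_jT_j+o(1)$. In the limit, this is condition (C). ∎

We can now state the main result.

**Theorem 12** (Undecidability of Residual Service). *It is undecidable whether a shared-window tandem of min-plus servers has $r^*>0$. This remains true under all of the following restrictions:*

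- *the companion leaves after server $m=12$;*
- *servers $1,\dots,12$ have constant-rate curves, and all others have one of the curves $\delta_1,\delta_4,\delta_6$;*
- *it is promised that either $r^*>0$, or for every $A_f$ there is a trajectory in which no data of the foi ever departs.*

*Proof.* Given an affine system, we compute the tandem above. If the system is immortal, Lemmas 7, 9 and 10 give the second alternative, and hence $r^*=0$. If $r^*=0$, Lemmas 11, 9 and 7 show that the system is immortal. The claim follows from Thm. 1. ∎

## VI. Consequences for Applications

### A. Feedback Systems With Min-Plus Servers

By Thm. 12, a sound and terminating method for computing residual rates must report rate zero for some tandem that guarantees a positive rate. Minimal arrival curves do not change this, since the starvation in Lemma 10 works for every $A_f$.

The result also extends to stability. We call a system *stable* if its backlogs, including that of the throttle, are bounded over all trajectories.

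**Corollary 13** (Stability). *In the tandems of Thm. 12, restrict the foi to the arrival curve $\gamma_{0,W}$. Add a token-bucket flow of positive rate that passes the same throttle and departs immediately on admission. Stability of these systems is undecidable.*

*Proof.* In the second alternative of Thm. 12, Lemma 10 keeps the window full forever. The new flow need never be admitted, so the system is unstable.

Otherwise, the foi has a service curve $rt-b$ with $r>0$ in the original tandem. Suppose that the window is full on $(s,t]$. Remove the new flow, and add to $A_f$ a sufficiently large burst at time $s$, which waits at the throttle. After time $t$, serve everything instantly. This is a trajectory of the original tandem, so
$$W\ge F_f^n(t)\ge r(t-s)-b.$$
Hence the throttle is never non-empty for longer than $(W+b)/r$, and its backlog is bounded. It follows that $E[s,t)\le\theta(t-s)+O(1)$ for all $s\le t$. Eq. (7) then holds at all times with a larger constant, which bounds the backlogs of the servers. ∎

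### B. Window Dimensioning With Strict Servers

Thm. 6 can improve on the conventional analysis by an arbitrarily large factor. Take $m=n=2$ strict servers of rate $1$. Each has one single-hop cross flow with arrival curve $\gamma_{r,b}$, where $r<\frac12$ and $b>0$.

The conventional analysis computes the residual curve $\beta_{1-r,\,2b/(1-r)}$ and then takes the sub-additive closure for the window [6]. For the two flows in the window, this gives the total rate
$$\min\Bigl\{1-r,\ \frac{W(1-r)}{2b}\Bigr\}.$$

In our program, symmetry and convexity allow us to take $\tau_1=\tau_2=\frac12$. The objective becomes $\nu W+1-2\min\{r,\ \nu b+\frac r2\}$, so
$$\Theta=\min\Bigl\{1-r,\ 1-2r+\frac{rW}{2b}\Bigr\}.$$
For $r=0.1$, $b=50$ and $W=1$, the conventional rate is $0.009$ and the exact rate is $0.801$. The closure charges the full bursts in every round, although the buckets cannot refill that quickly.

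## VII. Conclusion

Negative service curves give sound per-flow bounds for min-plus servers, but no algorithm can find a positive residual rate whenever one exists. This already fails in a tandem of constant-rate and pure-delay elements with token-bucket cross traffic and one window shared by two flows. With strict service curves, the same question is solved by a linear program.

Our reduction lets the companion leave before the foi, and it relies on exact equalities between the parameters. We have not settled the min-plus case in which both flows have the same path. The result also does not rule out approximating the guaranteed rate to a given additive error.
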